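\documentclass[journal,10pt,letterpaper]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{pp}{Proposition}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\title{Convergence Time of Socially-Aware Spectrum Access: An Elementary Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Gong, Yang and Zhang proposed a randomized spectrum access algorithm for social group utility maximization (SGUM) with equal powers, undirected interference and symmetric social ties. Their convergence theorem states two mixing time bounds, obtained by uniformization, spectral analysis and path coupling. We prove the first bound, which covers every value of the algorithm's parameter $\theta$, in full and with a smaller constant. The proof applies the Cauchy--Schwarz inequality along a single path. The second bound, for small $\theta$, is false as printed. We give a counterexample and show in a few lines that the statement holds once one exponent is lowered in both the bound and the threshold on $\theta$. A separate entropy argument recovers the second bound on its entire printed range, up to a factor of twice the smallest channel set size, when there are $N\ge2$ users with at most $e^N$ channels each. A factor of this order is necessary.
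\end{abstract}

\section{Introduction}

Wireless devices that compete for a channel often belong to people who care about one another. The social group utility maximization (SGUM) framework of Chen, Gong, Yang and Zhang \cite{sgum} models this by adding a weighted sum of friends' utilities to each user's payoff. Its principal application is database assisted spectrum access, for which \cite{sgum} designs a randomized algorithm with a parameter $\theta$ that trades accuracy against speed. The central technical result is the convergence time theorem \cite[Theorem 3]{sgum}, which we take as the main theorem of that paper. It has two parts: a bound for all $\theta$, and a bound for $\theta$ below a threshold.

For the first part, very little Markov chain theory is needed. Consider the ratio of the current distribution to the stationary one. With $N$ users, the profiles at which this ratio is largest and smallest are at most $N$ channel switches apart. The probability flow along these switches alone reduces the chi-square distance fast enough to give the bound.

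The second part cannot be proved as printed, because it is false. In a network with eight users and five channels it can promise a mixing time below $1.92$ when the true value exceeds $4.38$. We give two repairs. The first lowers one exponent, which also narrows the range of $\theta$, and follows from running two copies of the algorithm on the same random choices. The second keeps the printed range and enlarges the bound.

Section \ref{sec:related} reviews earlier work, and Section \ref{sec:model} recalls the game. Section \ref{sec:algorithm} contains the convergence theorem, the counterexample and the first repair. Section \ref{sec:further} gives the second repair, and Section \ref{sec:conclusion} concludes. All proofs are in the appendix, and none assumes a result of \cite{sgum}. We do not treat the power control and random access games of that paper.

\section{Related Work}\label{sec:related}

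The algorithm of \cite{sgum} follows the Markov approximation method of Chen \emph{et al.} \cite{markov}. As described in \cite{sgum}, its analysis uses a uniformized discrete-time chain, a spectral gap estimate for general $\theta$, and path coupling \cite{bubley} for small $\theta$. The details are in a separate online appendix, which was not available to us. Our comparison and our correction refer to the arXiv text.

The shortest earlier route to the general bound that we know is comparison with the chain at $\theta=0$. Auletta \emph{et al.} \cite[Section 3.2]{auletta} take this route for logit dynamics. For Metropolis chains the comparison is due to Madras and Piccioni \cite{madras}, and Kim and Rao \cite[Theorem 1]{kim} give a short proof of it. The route has three steps: find the spectral gap of a product chain, compare the variances and Dirichlet forms of two chains, and turn the gap into a mixing time. We keep only the last step, in the form of one derivative. A single path replaces the other two, so no auxiliary chain or eigenvalue appears. Comparison gives a better constant than the path does, but the theorem does not require it.

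The ideas we use are classical. Joining the extremes of a function by a path is the device behind the diameter bound for eigenvalues; see Landau and Odlyzko \cite{landau} and Chung \cite[Chapter 1]{chung}. For chi-square decay see Fill \cite{fill}, and for coupling through common randomness see \cite{levin}. The argument of Section \ref{sec:further} combines entropy decay \cite{bobkov}, tensorization, and the perturbation idea of Holley and Stroock \cite{holley}. Its closest precedent is Caputo, Menz and Tetali \cite[Lemma 2.2]{caputo}, for heat-bath dynamics. Maddux \emph{et al.} \cite{maddux} obtain related log-Sobolev bounds for learning in potential games. Our contribution is the short derivation of the SGUM bounds and the correction of the second one.

\section{Social Group Utility Maximization for Spectrum Access}\label{sec:model}

\subsection{Game Formulation}

User $n\in\{1,\dots,N\}$ picks a channel $a_n$ from a finite nonempty set $\mathcal{M}_n$. The profile $\ba=(a_n,a_{-n})$ lies in $\Omega=\prod_n\mathcal{M}_n$. The individual and social group utilities are
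\begin{align*}
U_n(\ba)&=-\sum_{m\ne n}g_{nm}I_{\{a_n=a_m\}}-\omega^n_{a_n},\\
S_n(\ba)&=U_n(\ba)+\sum_{m\ne n}w_{nm}U_m(\ba).
\end{align*}
Here $\omega^n_{a_n}$ is the noise power. The interference is $g_{nm}=P_md_{mn}^{-\alpha}$ on an edge of the interference graph, with power $P_m$, distance $d_{mn}$ and path loss exponent $\alpha$, and is zero otherwise. The tie strength $w_{nm}\in[0,1]$ is zero outside the social graph.

As in \cite{sgum}, we assume throughout that powers are equal, the interference graph is undirected, and ties are symmetric. Thus $g_{nm}=g_{mn}$ and $w_{nm}=w_{mn}$. A Nash equilibrium for the payoffs $S_n$ is called a socially-aware Nash equilibrium (SNE).

\subsection{Properties of the Game}

Written as a sum over pairs, the potential of \cite{sgum} is
\[
\Phi(\ba)=-\sum_{n<m}(1+w_{nm})g_{nm}I_{\{a_n=a_m\}}-\sum_n\omega^n_{a_n}.
\]

\begin{thm}\label{thm:potential}
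For every $n$, the difference $S_n-\Phi$ does not depend on $a_n$. Hence $\Phi$ is an exact potential, and each maximizer of $\Phi$ is an SNE.
\end{thm}

This is \cite[Theorem 1]{sgum}, an instance of the fact that symmetric pairwise interactions admit a potential \cite{ui}. It is verified in Appendix \ref{app:basic}.

\section{Distributed Spectrum Access Algorithm}\label{sec:algorithm}

\subsection{The Spectrum Access Markov Chain}

Fix $\theta>0$. Each user $n$ has an independent Poisson timer of rate $\tau_n>0$. When it rings in state $\ba$, the user draws a candidate $b_n$ uniformly from $\mathcal{M}_n$. The move to $\bb=(b_n,a_{-n})$ is accepted with probability $\min\{1,e^{\theta(S_n(\bb)-S_n(\ba))}\}$. Let $q_{\ba,\bb}$ denote the resulting transition rates, and put
\[
q^*_{\ba}=\frac{e^{\theta\Phi(\ba)}}{\sum_{\bb\in\Omega}e^{\theta\Phi(\bb)}},
\qquad c_{\ba\bb}=q^*_{\ba}\,q_{\ba,\bb}\quad(\ba\ne\bb).
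\]

\begin{thm}\label{thm:reversible}
If $\ba$ and $\bb$ differ exactly at user $n$, then
\begin{equation}\label{eq:c}
c_{\ba\bb}=\frac{\tau_n}{|\mathcal{M}_n|}\min\{q^*_{\ba},q^*_{\bb}\}.
\end{equation}
The chain is irreducible and reversible, with unique stationary distribution $q^*$.
\end{thm}

This is \cite[Theorem 2]{sgum}, and it too is verified in Appendix \ref{app:basic}.

\subsection{Convergence Time}

Let $q_t$ be the distribution at time $t$ when the initial profile is $\ba_0$. For $0<\epsilon<1$, the mixing time is
\[
T_\epsilon=\inf\{t\ge0:\max_{\ba_0}\|q_t-q^*\|_{TV}\le\epsilon\},
\]
where $\|\cdot\|_{TV}$ is half the $\ell^1$ norm. A negative upper bound on $T_\epsilon$ is to be read as zero. Let $M_{\min},M_{\max}$ be the extreme values of $|\mathcal{M}_n|$, and define $\tau_{\min},\tau_{\max},\Phi_{\min},\Phi_{\max}$ likewise. Set
\[
D=\theta(\Phi_{\max}-\Phi_{\min}),\qquad L=N\ln M_{\max}+D.
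\]
Then $q^*_{\ba}\ge e^{-D}/|\Omega|\ge e^{-L}$ for every $\ba$.

The first assertion of \cite[Theorem 3]{sgum} is that, for all $\theta>0$,
\begin{equation}\label{eq:first}
T_\epsilon\le\frac{NM_{\max}^{2N+3}\tau_{\max}}{M_{\min}\tau_{\min}^2}\,e^{4D}\Big[2\ln\frac1{2\epsilon}+L\Big].
\end{equation}
The second concerns $\theta<\theta_{th}$, where
\[
\theta_{th}=\frac{1}{\Phi_{\max}-\Phi_{\min}}\ln\frac{NM_{\min}^2\tau_{\min}}{(N-1)M_{\max}\tau_{\max}}.
\]
This condition is equivalent to $\kappa>0$, with
\[
\kappa=\frac{M_{\max}\tau_{\max}}{M_{\min}}\left(\frac{M_{\min}^2\tau_{\min}}{M_{\max}\tau_{\max}}e^{-D}-\frac{N-1}{N}\right),
\]
and the asserted bound is
\begin{equation}\label{eq:second}
T_\epsilon\le\frac1\kappa\ln\frac N\epsilon .
\end{equation}
Replacing $M_{\min}^2$ by $M_{\min}$ turns $\kappa$ into
\[
\kappa'=\tau_{\min}e^{-D}-\frac{N-1}{N}\,\frac{M_{\max}\tau_{\max}}{M_{\min}}.
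\]
We can now state the main result.

\begin{thm}\label{thm:mixing}
(i) For every $\theta>0$,
\begin{equation}\label{eq:ours}
T_\epsilon\le\frac{NM_{\max}^{N+1}}{2\tau_{\min}}\,e^{D}\Big[2\ln\frac1{2\epsilon}+L\Big].
\end{equation}
In particular, (\ref{eq:first}) holds.

(ii) If $\lambda\triangleq\tau_{\min}\big(1-N(1-e^{-D})\big)$ is positive, then
\[
T_\epsilon\le\frac1\lambda\ln\frac N\epsilon.
\]
In particular, (\ref{eq:second}) holds with $\kappa'$ in place of $\kappa$ whenever $\kappa'>0$.
\end{thm}

See Appendix \ref{app:mixing} for the proof. Part (i) improves (\ref{eq:first}) by a factor of at least $2M_{\max}^{N+1}e^{3D}$, and part (ii) improves the corrected form of (\ref{eq:second}) by a factor of at least $N$. The next result shows that some correction is unavoidable.

\begin{pp}\label{pp:false}
For all $N,M\ge2$ there is a network with $|\mathcal{M}_n|=M$, $\tau_n=1$ and nonconstant $\Phi$ in which, for every $\theta>0$,
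\[
T_\epsilon\ge\ln\frac{1-1/M}{\epsilon}.
\]
In this network (\ref{eq:second}) fails for sufficiently small $\theta$ and $\epsilon$, even if its right side is multiplied by any fixed number below $M-1+1/N$.
\end{pp}

The network is constructed in Appendix \ref{app:false}. For example, take $N=8$, $M=5$, $e^D=8/7$ and $\epsilon=0.01$. Then $\kappa=7/2$, so (\ref{eq:second}) claims $T_\epsilon\le\frac27\ln800<1.92$. In fact $T_\epsilon\ge\ln80>4.38$.

\subsection{Performance Analysis}

For completeness we record the other side of the trade-off in $\theta$, namely \cite[Theorems 4 and 5]{sgum}. Let $V=\sum_nU_n$, let $\Phi_\theta$ and $V_\theta$ be the means of $\Phi$ and $V$ under $q^*$, and put $G=\sum_{n<m}(1-w_{nm})g_{nm}$.

\begin{thm}\label{thm:performance}
For every $\theta>0$,
\[
0\le\Phi_{\max}-\Phi_\theta\le\frac{\ln|\Omega|}{\theta},\qquad
\max V-V_\theta\le\frac{\ln|\Omega|}{\theta}+G.
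\]
\end{thm}

Appendix \ref{app:performance} gives the proof, which rests on the usual log-sum-exp estimate \cite{markov}.

\section{Further Discussion}\label{sec:further}

Theorem \ref{thm:mixing}(ii) need not cover all $\theta<\theta_{th}$. To see what survives of (\ref{eq:second}) on that whole range, we follow the relative entropy instead of the chi-square distance. This section is not needed for Theorem \ref{thm:mixing}.

\begin{thm}\label{thm:entropy}
For every $\theta>0$,
\[
T_\epsilon\le\frac{e^D}{\tau_{\min}}\ln\frac{L}{2\epsilon^2}.
\]
\end{thm}

\begin{cor}\label{cor:range}
Let $N\ge2$, $\theta<\theta_{th}$ and $R=\max\{N,\ln M_{\max}\}$. Then
\[
T_\epsilon\le\frac{M_{\min}}{\kappa}\Big[2\ln\frac N\epsilon+\ln\frac RN\Big].
\]
If also $M_{\max}\le e^N$, this is (\ref{eq:second}) with its right side multiplied by $2M_{\min}$.
\end{cor}

Both are proved in Appendix \ref{app:entropy}. By Proposition \ref{pp:false}, the factor $2M_{\min}$ cannot be lowered to $M_{\min}-1$.

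In \cite{sgum}, bound (\ref{eq:second}) serves to show $\mathcal{O}(\ln N)$ convergence. Theorem \ref{thm:entropy} confirms this scaling for fixed $\epsilon$ whenever $D$, $M_{\max}$ and $1/\tau_{\min}$ stay bounded. The condition on $D$ is a real restriction, since at fixed $\theta$ the range of the potential usually grows with $N$.

\section{Conclusion}\label{sec:conclusion}

Under the symmetry assumptions of \cite{sgum}, the general convergence bound for SGUM spectrum access follows from one derivative and one path of at most $N$ switches. The small-$\theta$ bound is false as printed. It becomes true when $M_{\min}^2$ is replaced by $M_{\min}$ in the bound and the threshold. For $N\ge2$ and $M_{\max}\le e^N$, it also holds on the printed range after multiplication by $2M_{\min}$.

\appendices

\section{Proofs of Theorems \ref{thm:potential} and \ref{thm:reversible}}\label{app:basic}

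The terms of $S_n$ that involve $a_n$ are $-\omega^n_{a_n}$ and the indicators $I_{\{a_n=a_m\}}$, $m\ne n$. Each indicator has coefficient $-g_{nm}$ in $U_n$ and $-w_{nm}g_{nm}$ in $w_{nm}U_m$. These are exactly the terms of $\Phi$ that involve $a_n$. So a unilateral move by user $n$ changes $S_n$ and $\Phi$ equally, which proves Theorem \ref{thm:potential}.

The acceptance probability is therefore $\min\{1,q^*_{\bb}/q^*_{\ba}\}$, which gives (\ref{eq:c}). Since (\ref{eq:c}) is symmetric in $\ba$ and $\bb$, detailed balance holds. Every single-user switch has a positive rate, so the chain is irreducible. This proves Theorem \ref{thm:reversible}. \qed

\section{Proof of Theorem \ref{thm:mixing}}\label{app:mixing}

\emph{Part (i).} Put $h(\ba)=q_t(\ba)/q^*_{\ba}$ and $\chi(t)=\sum_{\ba}q^*_{\ba}(h(\ba)-1)^2$. Since $c$ is symmetric, the forward equation reads
\begin{equation}\label{eq:forward}
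\frac{d}{dt}q_t(\ba)=\sum_{\bb\ne\ba}c_{\ba\bb}\big(h(\bb)-h(\ba)\big).
\end{equation}
Multiplying by $2(h(\ba)-1)$ and summing over $\ba$ gives a sum over unordered pairs:
\[
\chi'=-2\sum_{\{\ba,\bb\}}c_{\ba\bb}\big(h(\ba)-h(\bb)\big)^2 .
\]

Walk from a maximizer of $h$ to a minimizer, switching each user at most once, and discard all terms off this path. At most $N$ terms remain. By (\ref{eq:c}), each has $c_{\ba\bb}\ge c_0\triangleq\tau_{\min}e^{-L}/M_{\max}$. The Cauchy--Schwarz inequality gives
\[
-\chi'\ge\frac{2c_0}{N}(\max h-\min h)^2\ge\frac{2c_0}{N}\chi,
\]
where the last step uses $\min h\le1\le\max h$.

Also $\chi(0)=1/q^*_{\ba_0}-1\le e^L$. By Cauchy--Schwarz again,
\[
4\|q_t-q^*\|_{TV}^2\le\chi(t)\le e^{L-2c_0t/N}.
\]
The right side is at most $4\epsilon^2$ once $t\ge\frac{N}{2c_0}[2\ln\frac1{2\epsilon}+L]$, which is (\ref{eq:ours}). Bound (\ref{eq:first}) follows because $M_{\min}\le M_{\max}$, $\tau_{\min}\le\tau_{\max}$ and $D\ge0$.

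\emph{Part (ii).} Start a copy $X$ of the chain at $\ba_0$ and a copy $Y$ from $q^*$. Give them the same timers and candidates. At each ring, draw one uniform $\xi\in[0,1]$, and let each copy accept if $\xi$ is at most its own acceptance probability.

Both copies accept when $\xi\le e^{-D}$. So after a ring of user $n$, they can disagree at $n$ only if $\xi>e^{-D}$ and $X\ne Y$ beforehand. Let $p_n(t)=\Pr(X_n(t)\ne Y_n(t))$ and $p=\max_np_n$. Since $\Pr(X\ne Y)\le Np$,
\[
p_n'\le\tau_n\big[(1-e^{-D})Np-p_n\big].
\]
For each $n$ attaining the maximum, the right side is at most $-\lambda p$, because $\lambda>0$. Hence the right derivative of $p$ is at most $-\lambda p$, and
\[
\|q_t-q^*\|_{TV}\le Np(t)\le Ne^{-\lambda t}.
\]
This gives the bound on $T_\epsilon$. The last assertion follows from $\lambda=N\tau_{\min}(e^{-D}-\frac{N-1}{N})\ge N\kappa'$. \qed

\section{Proof of Proposition \ref{pp:false}}\label{app:false}

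Give all users the same $M$ channels and unit rates, and let user $1$ have no interference neighbors. Let the noise vary with the channel for user $2$ only. Then $\Phi$ is nonconstant, as one sees by putting all users on a common channel, and $\Phi$ does not depend on $a_1$.

User $1$ therefore accepts every candidate. At time $t$ it is on its initial channel with probability $e^{-t}+(1-e^{-t})/M$, whereas the stationary probability is $1/M$. Thus $\|q_t-q^*\|_{TV}\ge(1-1/M)e^{-t}$, which gives the lower bound.

As $\theta\to0$, we have $\kappa\to M-1+1/N>1$. The ratio of the lower bound to the right side of (\ref{eq:second}) thus tends to $M-1+1/N$ as $\theta,\epsilon\to0$. \qed

\section{Proof of Theorem \ref{thm:performance}}\label{app:performance}

We have $q^*_{\ba}\le e^{\theta(\Phi(\ba)-\Phi_{\max})}$. Taking logarithms and averaging under $q^*$ gives
\[
0\le\theta(\Phi_{\max}-\Phi_\theta)\le-\sum_{\ba}q^*_{\ba}\ln q^*_{\ba}\le\ln|\Omega|.
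\]
Moreover, $\Phi-V=\sum_{n<m}(1-w_{nm})g_{nm}I_{\{a_n=a_m\}}$ lies in $[0,G]$. Hence $\max V-V_\theta\le\Phi_{\max}-\Phi_\theta+G$. \qed

\section{Proofs of Theorem \ref{thm:entropy} and Corollary \ref{cor:range}}\label{app:entropy}

Keep $h=q_t/q^*$, which is positive for $t>0$. Put $u=|\Omega|q^*$, so that $u_{\max}/u_{\min}=e^D$. Let $A$ be uniform on $\Omega$, and obtain $A^{(n)}$ from $A$ by redrawing coordinate $n$ uniformly. Inside expectations, write $f$ for $f(A)$ and $f^{(n)}$ for $f(A^{(n)})$. The relative entropy of $q_t$ with respect to $q^*$ is $K(t)=\E[uh\ln h]$. Define
\[
\psi_n=\tfrac12(h-h^{(n)})(\ln h-\ln h^{(n)})\ge0 .
\]
The pair $(A,A^{(n)})$ is exchangeable, so $\E\psi_n=\E[h\ln(h/h^{(n)})]$. Multiplying (\ref{eq:forward}) by $\ln h(\ba)$, summing, and using (\ref{eq:c}) gives
\begin{align}
-K'&=\sum_n\tau_n\E\big[\min\{u,u^{(n)}\}\psi_n\big]\nonumber\\
&\ge\tau_{\min}u_{\min}\sum_n\E\psi_n.\label{eq:e1}
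\end{align}

Next, let $h_0=h$, and let $h_n$ be the average of $h_{n-1}$ over coordinate $n$. Then $h_N$ is the constant $\mu=\E h$. Given $A_{-n}$, the ratio $h_{n-1}/h_n$ has mean one and is independent of $h^{(n)}$. By $\ln x\le x-1$,
\[
\E\Big[h\ln\frac{h^{(n)}h_{n-1}}{h\,h_n}\Big]\le\E\Big[\frac{h^{(n)}h_{n-1}}{h_n}-h\Big]=0.
\]
That is, $\E\psi_n\ge\E[h\ln(h_{n-1}/h_n)]$. Summing over $n$ gives
\begin{equation}\label{eq:e2}
\sum_n\E\psi_n\ge\E[h\ln(h/\mu)].
\end{equation}

Finally, $\E u=\E[uh]=1$, and both $\mu-1-\ln\mu$ and $h\ln(h/\mu)-h+\mu$ are nonnegative. Therefore
\begin{align}
K&\le K+\mu-1-\ln\mu\nonumber\\
&=\E\big[u\big(h\ln(h/\mu)-h+\mu\big)\big]\nonumber\\
&\le u_{\max}\,\E[h\ln(h/\mu)].\label{eq:e3}
\end{align}
Together, (\ref{eq:e1})--(\ref{eq:e3}) give $K'\le-\tau_{\min}e^{-D}K$. The function $K$ is continuous at $0$, and $K(0)=\ln(1/q^*_{\ba_0})\le L$. Pinsker's inequality \cite{cover} states that relative entropy, in nats, is at least twice the squared total variation distance. So
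\[
2\|q_t-q^*\|_{TV}^2\le L\exp(-\tau_{\min}e^{-D}t),
\]
which proves Theorem \ref{thm:entropy}.

For the corollary, $\kappa>0$ and $N\ge2$ imply $e^D<2M_{\min}$. Hence $L\le(N+1)R+\ln2\le2NR$, and
\[
\ln\frac{L}{2\epsilon^2}\le2\ln\frac N\epsilon+\ln\frac RN.
\]
Also $\kappa\le M_{\min}\tau_{\min}e^{-D}$, so $e^D/\tau_{\min}\le M_{\min}/\kappa$. Substituting both estimates into Theorem \ref{thm:entropy} completes the proof. \qed

\end{document}
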